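# One Algorithm Is Minimax Optimal for Every Group of Cooperating Bandits against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that face the same $K$-armed nonstochastic bandit and share observations over a graph $G$, at the cost of one round per hop. Against an oblivious adversary, Cesa-Bianchi, Gentile, Mansour and Minora (2016) bounded the average regret of the agents by roughly $\sqrt{(d+1+\frac KN\alpha_{\le d})T\ln K}$, where $\alpha_{\le d}$ is the independence number of the $d$-th power of $G$. We remove the delay $d$ from the leading term, and we do so against *adaptive* adversaries. For long horizons this gives the rate $\sqrt{(1+K/N)T\ln K}$ on every connected graph, which we show to be optimal. More generally, for every graph and every group $S$ of agents, we determine up to a universal constant the long-horizon minimax value of the regret averaged over $S$. A single algorithm attains this value for all $2^N-1$ groups at once.

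## 1 Introduction

Consider a service replicated over many sites, each of which repeatedly chooses a supplier and passes on what it has learned. News from a remote site arrives late. Meanwhile the suppliers react to the demand they see, so the news may be stale precisely because of what the sites have done. The owner of the service cares about the average performance of all sites, a regional manager about some of them, and a customer about just one. We ask what can be promised to each of these parties, and whether the promises are compatible.

We work in the model of Cesa-Bianchi et al. (2016). Their main theorem states that, for losses fixed in advance, the Exp3-Coop algorithm has average welfare regret

$$
O\left(\sqrt{\Big(d+1+\frac KN\,\alpha(G_{\le d})\Big)T\ln K}+d\log T\right), \tag{1}
$$

up to an additive term polynomial in the parameters other than $T$. On a line of $N\ge K$ agents, the best choice of $d$ yields $K^{1/4}\sqrt{T\ln K}$. We know of no published bound with a smaller power of $K$ on this graph. We prove three results, all against adaptive adversaries.

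First, for every $d\ge0$ the average welfare regret can be made

$$
O\left(\sqrt{\Big(1+\frac KN\,\alpha(G_{\le d})\Big)T\ln K}+(d+1)\ln K\right)
$$

(Theorem 4). On any connected graph with $N\ge K$, including the line, this gives the full-information rate $\sqrt{T\ln K}$ once $T\ge K^2\ln K$.

Second, let $N_{\le d}(S)$ be the set of agents within distance $d$ of a nonempty group $S$, and define

$$
\rho_k(S)=\min_{d\ge0}\left(d+1+\frac{k}{|N_{\le d}(S)|}\right),
\qquad
\Psi(S)=\frac KN\ln K+\sum_{j=1}^{\lfloor\log_2K\rfloor}\rho_{2^j}(S). \tag{2}
$$

One algorithm guarantees to every group $S$ an average regret of $O(\sqrt{\Psi(S)T})$, plus a polynomial term independent of $T$ (Theorem 5).

Third, no algorithm can beat $\sqrt{\Psi(S)T}$ by more than a constant factor, even if the whole network serves $S$ alone (Theorem 6). On a line with $N\ge K$ agents, the resulting long-horizon minimax rates are as follows.

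| Group | Minimax regret, up to constants |
|---|---|
| all agents | $\sqrt{T\ln K}$ |
| $m$ evenly spaced agents | $\sqrt{(\ln K+\sqrt{K/m})\,T}$ |
| $m$ consecutive agents | $\sqrt{(\ln K+\min\{\sqrt K,K/m\})\,T}$ |
| one agent | $K^{1/4}\sqrt T$ |

In particular, the optimal welfare rate cannot be obtained by averaging worst-case individual guarantees.

The proof of (1) charges for delay by bounding how far a distribution drifts while feedback is in transit. We use instead the fact that delay is harmful only when losses persist over time, and that persistence can be exploited. All agents share a base distribution, updated once per block of rounds. Its regret is governed by the variance across actions of the block losses. Within a block, each agent shifts probability towards actions that it has recently seen doing well. We call this *replay*. Lemma 3 shows that any block variance beyond a threshold depending on $S$ becomes a profit available to the members of $S$ through replay. The base regret grows as the square root of the variance and the profit grows linearly, so the profit pays for the excess.

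## 2 Additional Related Work

Cooperative nonstochastic bandits go back to Awerbuch and Kleinberg (2008). Seldin et al. (2014) study the centralized problem with several observations per round. Cesa-Bianchi et al. (2016) conjectured an individual bound of order $\sqrt{(d+K/|N_{\le d}(v)|)T\ln K}$, and Bar-On and Mansour (2019) attained it for $d=1$. Yi and Vojnović (2023) removed the logarithm from the latter bound when $K$ is large relative to the degrees. Their degree-based lower bound concerns messages that carry only the sender's own observations. Ito et al. (2020) treat cooperative linear bandits.

Qiu, Zhang and Cesa-Bianchi (2026) allow agent-specific losses and obtain regret $\widetilde O(\sqrt{(\lambda^{-1/2}+K/N)T})$, where $\lambda$ is the spectral gap of a gossip matrix. On a line, $\lambda^{-1/2}$ is at least of order $N$. The $K$-armed network bounds just quoted assume an oblivious adversary. For stochastic losses, graph-independent bounds are due to Barnea, Lancewicki and Mansour (2024).

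We borrow several tools.

- Interleaving copies of a learner to absorb delay is due to Weinberger and Ordentlich (2002). Qiu et al. apply it to blocks, as we do.
- Our base learner adapts the tuning of AdaHedge (de Rooij et al., 2014) and uses implicit exploration (Kocák et al., 2014; Neu, 2015).
- Replay is a form of the linear reinforcement rule of Cross (1973). Lazarsfeld and Alistarh (2023) also study populations that collectively imitate multiplicative weights.
- Adding a learned correction to the output of another learner is in the spirit of Cutkosky (2019).
- For a single learner, Bacchiocchi, Cesari and Colomboni (2026) prove lower bounds with a logarithmic factor. Their adaptive adversary withdraws an item's advantage after it has been selected often enough, and ours is related.
- Halving the candidate actions in phases is a classical lower bound device; see, e.g., Ben-David, Pál and Shalev-Shwartz (2009).

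## 3 Preliminaries

Let $A=\{1,\dots,K\}$ with $K\ge2$. From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. Products and inequalities of vectors are coordinatewise. All proofs are in the appendices.

We first describe a full-information learner, Scale-Hedge, which keeps one learning rate for each order of magnitude of the probabilities. Its parameters are an integer $D\ge1$ and a resolution $J\in\{0,\lceil\log_2K\rceil\}$. Put $\Lambda=1+\ln K$ if $J=0$, and $\Lambda=1$ otherwise. Partition $(0,1]$ into $P_j=(2^{-j-1},2^{-j}]$ for $0\le j<J$ and $P_J=(0,2^{-J}]$. For $x\in[0,1]$ let

$$
f_j(x)=-\int_{P_j}\frac{\min\{x,z\}-xz}{z}\,dz .
$$

Then $f_j\le0$, and $f_j''(x)=\mathbb I\{x\in P_j\}/x$ almost everywhere. For $J=0$ we have $f_0(x)=x\ln x$.

The learner starts with $a_{1,j}=a_0:=3D2^J$ for all $j$. At step $b$, having seen loss vectors $y_1,\dots,y_{b-1}$, it outputs the distribution $q_b$ that minimizes

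$$
\Big\langle q,\sum_{b'<b}y_{b'}\Big\rangle+F_b(q),\qquad\text{where } F_b(q)=\sum_{j=0}^Ja_{b,j}\sum_{i\in A}f_j(q(i)).
$$

Since $f_J'(0^+)=-\infty$, all entries of $q_b$ are positive. Let $A_{b,j}=\{i:q_b(i)\in P_j\}$. Writing $\tilde y=y-\langle q_b,y\rangle\mathbf 1$, define

$$
\operatorname{Cov}_{b,j}(y,y')=\sum_{i\in A_{b,j}}q_b(i)\,\tilde y(i)\,\tilde y'(i),\qquad \operatorname{Var}_{b,j}(y)=\operatorname{Cov}_{b,j}(y,y).
$$

For $i\in A_{b,j}$, let $j_b(i)$ be the first index minimizing $a_{b,j'}$ over $j'\in\{0,\dots,J\}$ with $|j'-j|\le1$. On receiving $y_b$, the learner sets

$$
s_b(i)=q_b(i)\min\left\{\frac{\tilde y_b(i)^2}{a_{b,j_b(i)}},\,|\tilde y_b(i)|\right\},
\qquad
a_{b+1,j}=a_{b,j}+\frac1\Lambda\sum_{i:\,j_b(i)=j}s_b(i).
$$

**Lemma 1.** *If $y_b\ge0$ and $\langle q_b,y_b\rangle\le2D$ for all $b$, then for every $k\in A$,*

$$
\sum_b\big(\langle q_b,y_b\rangle-y_b(k)\big)\le\Lambda(J+1)a_0+9\sum_{j=0}^J\sqrt{\Lambda\sum_b\operatorname{Var}_{b,j}(y_b)} .
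$$

## 4 The Cooperative Setting with an Adaptive Adversary

The agents are the $N$ vertices of a connected undirected graph $G=(V,E)$. The graph $G_{\le d}$ joins distinct vertices at distance at most $d$, and $\alpha(\cdot)$ denotes the independence number.

In round $t$ the adversary picks $\ell_t\in[0,1]^K$. It may use its own randomness and everything that happened in earlier rounds. Each agent $v$ then independently draws an action $I_t(v)$ from a distribution $p_t^v$ and observes $\ell_t(I_t(v))$. As in Cesa-Bianchi et al. (2016), the record $\langle t,v,I_t(v),\ell_t(I_t(v)),p_t^v\rangle$ is relayed through the graph, and reaches agent $u$ by the end of round $t+\operatorname{dist}(u,v)$.

We write $\mathbb E_t$ for expectation given $\ell_t$ and all earlier rounds, and $g_t=\mathbf 1-\ell_t$ for the gain vector. The regret of an agent $v$ and of a nonempty group $S\subseteq V$ are

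$$
R_T(v)=\mathbb E\left[\sum_{t=1}^T\ell_t(I_t(v))-\min_{k\in A}\sum_{t=1}^T\ell_t(k)\right],
\qquad
R_T(S)=\frac1{|S|}\sum_{v\in S}R_T(v).
$$

The minimum is inside the expectation. For an oblivious adversary, $R_T(V)$ is the average welfare regret bounded in (1).

### 4.1 The Replay-Coop algorithm

The algorithm is run by a *team* $U\subseteq V$ of $n$ agents whose pairwise distances in $G$ are at most $D$. Time is cut into blocks $\mathcal T_1,\mathcal T_2,\dots$ of $D$ rounds each, except that the last may be shorter. Let $\theta=\min\{1/a_0,\sqrt{n\ln K/(KT)}\}$. The record of agent $u$ in round $t$ determines the estimates

$$
\hat g_t^u(i)=\frac{g_t(i)\,\mathbb I\{I_t(u)=i\}}{p_t^u(i)},
\qquad
\hat\ell_t^u(i)=\frac{\ell_t(i)\,\mathbb I\{I_t(u)=i\}}{p_t^u(i)+\theta/n}.
$$

Put $\hat\ell_t=\frac1n\sum_{u\in U}\hat\ell_t^u$, $\hat L_b=\sum_{t\in\mathcal T_b}\hat\ell_t$ and $L_b=\sum_{t\in\mathcal T_b}\ell_t$. Let $\mathbf e_i$ be the $i$-th unit vector.

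> **Replay-Coop**, as run by agent $v\in U$
>
> Keep two copies of Scale-Hedge, one for odd blocks and one for even blocks. For $b=1,2,\dots$:
>
> 1. If $b\ge3$, feed $\hat L_{b-2}$ to the copy in charge of block $b$. Let $q_b$ be the output of that copy.
> 2. In each round $t\in\mathcal T_b$, compute for all $u\in U$ and $0\le j\le J$
> $$H_t^{v,u}=\sum_{s\in\mathcal T_b:\ s<t-\operatorname{dist}(u,v)}\hat g_s^u,\qquad x_{t,j}^{v,u}=\sum_{i\in A_{b,j}}q_b(i)\,\tilde H_t^{v,u}(i)\,(\mathbf e_i-q_b).$$
> 3. Choose coefficients $\beta_{t,j}^{v,u}\ge0$ with $\sum_{u,j}\beta_{t,j}^{v,u}\le1/(8D)$, and draw $I_t(v)$ from
> $$p_t^v=q_b+\sum_{u,j}\beta_{t,j}^{v,u}\,x_{t,j}^{v,u}.$$

All records of block $b-2$ arrive before block $b$ starts, so the whole team computes the same $q_b$. Appendix B verifies that $p_t^v$ is a distribution and that $p_t^v\ge q_b/2$.

By construction, $\langle x_{t,j}^{v,u},y\rangle=\operatorname{Cov}_{b,j}(H_t^{v,u},y)$ for every $y$, and this vanishes for $y=\mathbf 1$. Therefore

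$$
R_T(v)=R^{\rm base}-\mathbb E\sum_{t,u,j}\beta_{t,j}^{v,u}\langle x_{t,j}^{v,u},g_t\rangle, \tag{3}
$$

where $R^{\rm base}=\mathbb E\big[\sum_b\langle q_b,L_b\rangle-\min_k\sum_bL_b(k)\big]$. The analysis compares the *block variance* and the *replay profit*,

$$
\Sigma_j=\mathbb E\sum_b\operatorname{Var}_{b,j}(L_b),
\qquad
\Gamma_j(v,u)=\mathbb E\sum_t\langle x_{t,j}^{v,u},g_t\rangle .
$$

For $j<J$ put $k_j=2^{j+1}$ and $w_{b,j}=q_b(A_{b,j})$. Put $k_J=K$ and $w_{b,J}=1$. Finally, let $T_j=\mathbb E\sum_b|\mathcal T_b|\,w_{b,j}$. Then

$$
q_b(A_{b,j})\le w_{b,j},\qquad |A_{b,j}|\le k_jw_{b,j},\qquad \sum_jT_j\le2T,\qquad\sum_jk_j\le5K. \tag{4}
$$

The next two lemmas hold for any rule that chooses the coefficients in Step 3 from the past.

**Lemma 2.** 

$$
R^{\rm base}\le9\sum_{j=0}^J\sqrt{\Lambda\Sigma_j}+O\Big(\sqrt{\tfrac Kn\,T\ln K}+D2^J\ln K\Big).
$$

**Lemma 3.** *Let $W\subseteq U$ be nonempty, and let $\phi:W\to U$ satisfy $\operatorname{dist}(u,\phi(u))\le d$ for all $u\in W$. Then for every $j$,*

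$$
\Sigma_j\le\frac4{|W|}\sum_{u\in W}\Gamma_j(\phi(u),u)+24\Big(d+1+\frac{k_j}{|W|}\Big)T_j .
$$

The block length $D$ does not appear in Lemma 3. Also, the noise term $k_j/|W|$ is that of $|W|$ pooled observations, although no single agent need see them all in time.

To control welfare, it suffices that each agent replays its own observations. Given $d\ge0$, take a maximal independent set of $G_{\le d}$ and attach every agent to a nearest member of it. This splits $V$ into teams. A team of size $n$ runs Replay-Coop with $D=\max\{1,2d\}$, $J=0$ and

$$
\beta_{t,0}^{v,v}=\beta:=\min\left\{\frac1{8D},\sqrt{\frac{\ln K}{(1+K/n)T}}\right\},
$$

all other coefficients being zero.

**Theorem 4.** *For every integer $d\ge0$, every $T$ and every adaptive adversary, this algorithm satisfies*

$$
R_T(V)=O\left(\sqrt{\Big(1+\frac KN\,\alpha(G_{\le d})\Big)T\ln K}+(d+1)\ln K\right).
$$

*In particular, the choice $d=2(\min\{N,K\}-1)$ gives*

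$$
R_T(V)=O\left(\sqrt{\Big(1+\frac KN\Big)T\ln K}+\min\{N,K\}\ln K\right).
$$

**Remark.** The messages are those of Exp3-Coop, but they travel up to $\max\{1,2d\}$ hops instead of $d$. We have also assumed that $G$ and $T$ are known, which Exp3-Coop does not require. If $G$ is unknown, the agents can first flood their adjacency lists, at an additive cost of the order of the diameter. If $T$ is unknown, the doubling trick preserves the order of the leading term and multiplies the additive term by $O(\log T)$. Both observations apply to the next section as well.

## 5 Extension: All Groups at Once

We now let each agent learn whose observations are worth replaying. The team is $V$, the block length is $D=\max\{1,\operatorname{diam}G\}$, and $J=\lceil\log_2K\rceil$. Put

$$
\kappa=2(D+K),\qquad \bar\beta=\frac1{8N(J+1)\kappa}.
$$

Every coefficient starts at zero and follows projected gradient ascent (Zinkevich, 2003):

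$$
\beta_{t+1,j}^{v,u}=\Pi_{[0,\bar\beta]}\left(\beta_{t,j}^{v,u}+\frac{\bar\beta}{\kappa\sqrt T}\,\langle x_{t,j}^{v,u},\hat g_t^v\rangle\right). \tag{5}
$$

The constraint in Step 3 holds because $\kappa\ge D$. No group appears in the definition of the algorithm.

**Theorem 5.** *Against every adaptive adversary, Replay-Coop with rule (5) satisfies, simultaneously for all nonempty $S\subseteq V$,*

$$
R_T(S)=O\Big(\sqrt{\Psi(S)\,T}+N(D+K)\ln^2K\Big).
$$

**Remark.** For every $d$ we have $\Psi(S)=O\big((d+1+K/|N_{\le d}(S)|)\ln K\big)$. Hence, for large $T$, a single run has all of the following properties.

- The welfare regret is $O(\sqrt{(1+K/N)T\ln K})$.
- Every agent has the individual rate conjectured by Cesa-Bianchi et al., with its own best value of $d\ge1$.
- For every $m$, the $m$-th largest of the numbers $R_T(v)$ is $O(\sqrt{(1+K/m)T\ln K})$. To see this, apply the theorem to the $m$ agents with the largest regret.

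## 6 Lower Bounds

In this section the agents may know $G$, $S$ and $T$, and may share randomness. After each round they may send arbitrary messages to their neighbors, to be delivered before the next round. This includes the protocol of Section 4.

**Theorem 6.** *Let $S\subseteq V$ be nonempty and $T\ge\Psi(S)$. For every algorithm there is an adaptive adversary under which $R_T(v)=\Omega\big(\sqrt{\Psi(S)T}\big)$ for all $v\in S$.*

The adversary keeps the loss of each action at a random constant during a block. It resets that loss to $1/2$ as soon as the action is tried by an agent who could inform $S$ before the block ends. Most losses therefore persist, but the members of $S$ cannot profit from this.

Since $\Psi(V)=\Theta((1+K/N)\ln K)$ and $\Psi(S)\le3K^2\ln K$ for all $S$, Theorems 4–6 give the following.

**Corollary 7.** *On every connected graph, against adaptive adversaries:*

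1. *The minimax average welfare regret is $\Theta\big(\sqrt{(1+K/N)T\ln K}\big)$ for $T\ge3K^2\ln K$.*
2. *Once $T$ exceeds a fixed polynomial in $N$ and $K$, the minimax regret of each group $S$ is $\Theta\big(\sqrt{\Psi(S)T}\big)$, and one algorithm attains it for all groups.*

## 7 Conclusions and Open Problems

Against adaptive adversaries and over long horizons, the topology of a connected network does not affect the optimal welfare rate. It affects smaller groups exactly through $\Psi$, and the optimal rates of different groups do not conflict. Three limitations remain.

1. The additive term in Theorem 5 grows with $N$. We do not know whether all groups can be served optimally at short horizons.
2. Our bounds hold in expectation. A high-probability version, uniform over groups selected after the run, would be stronger.
3. Theorem 6 uses the adaptivity of the adversary, and we claim no matching lower bound for oblivious adversaries.

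## References

- B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *JCSS*, 2008.
- F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
- Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
- I. Barnea, T. Lancewicki and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- J. G. Cross. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 1973.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
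- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Delay and cooperation in nonstochastic linear bandits. *NeurIPS*, 2020.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.
- H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
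- J. Yi and M. Vojnović. On regret-optimal cooperative nonstochastic multi-armed bandits. *AAMAS*, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** For every distribution $q$ and every $j$,

$$
0\le-\sum_if_j(q(i))\le\int_{P_j}\frac{\min\{1,Kz\}}z\,dz\le\Lambda. \tag{6}
$$

Let $B$ be the number of steps and $Y_b=\sum_{b'\le b}y_{b'}$. Define

$$
\Phi_b(Y)=\min_q\{\langle q,Y\rangle+F_b(q)\},\qquad \delta_b=\langle q_b,y_b\rangle-\Phi_b(Y_b)+\Phi_b(Y_{b-1}).
$$

By (6), we have $\Phi_B(Y_B)\le Y_B(k)$, $-\Phi_1(0)\le\Lambda\sum_ja_{1,j}$, and $\Phi_b-\Phi_{b+1}\le\Lambda\sum_j(a_{b+1,j}-a_{b,j})$. Telescoping gives

$$
\sum_b\langle q_b,y_b\rangle-Y_B(k)\le\Lambda\sum_ja_{B,j}+\sum_b\delta_b. \tag{7}
$$

We claim that $\delta_b\le\sum_is_b(i)$. Let $f=\sum_ja_{b,j}f_j$. Since $q_b$ is an interior minimizer, the first-order condition gives $\delta_b=\max_p\sum_ih_i(p(i))$, where $p$ ranges over distributions and

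$$
h_i(x)=(q-x)z-\big[f(x)-f(q)-f'(q)(x-q)\big],\qquad q=q_b(i),\quad z=\tilde y_b(i).
$$

Fix $i\in A_{b,j}$ and let $a=a_{b,j_b(i)}$. Note that $a\ln2\ge2D2^J$. Let $I=[q/2,2q]\cap[0,1]$ if $j<J$, and $I=[0,2q]\cap[0,1]$ if $j=J$. The interval $I$ meets only those $P_{j'}$ with $|j'-j|\le1$. Hence $f''(x)\ge a/x\ge a/(2q)$ almost everywhere on $I$.

The concave function $h_i$ attains its maximum over $[0,1]$ in $I$, for the following reasons.

- If $2q<1$, then $h_i'(2q)\le-z-a\ln2\le0$, because $z\ge-2D$.
- If $j<J$, then $h_i'(q/2)\ge-z+a\ln2\ge0$, because $z\le2D/q\le2D2^J$.

On $I$ we have both $h_i(x)\le q|z|$ and

$$
h_i(x)\le(q-x)z-\frac a{4q}(x-q)^2\le \frac{qz^2}a .
$$

This proves the claim.

Put $\Delta_j=a_{B+1,j}-a_0$. Since $\sum_{b,i}s_b(i)=\Lambda\sum_j\Delta_j$, the right side of (7) is at most $\Lambda(J+1)a_0+2\Lambda\sum_j\Delta_j$.

Fix $j$. Each increment $\iota_b=a_{b+1,j}-a_{b,j}$ satisfies $\iota_b\le\sum_iq_b(i)|\tilde y_b(i)|\le4D\le2a_0$. Let $Q_j=\sum_b\operatorname{Var}_{b,j}(y_b)$, with $Q_{-1}=Q_{J+1}=0$. Then

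$$
\Delta_j^2=\sum_b\iota_b\big(2(a_{b,j}-a_0)+\iota_b\big)\le2\sum_b\iota_ba_{b,j}\le\frac2\Lambda(Q_{j-1}+Q_j+Q_{j+1}).
$$

Therefore $2\Lambda\sum_j\Delta_j\le6\sqrt2\sum_j\sqrt{\Lambda Q_j}$, and $6\sqrt2\le9$. ∎

## Appendix B. Proofs from Section 4

We first check that the algorithm is well defined. Suppose that $p_s^u\ge q_b/2$ for all $u$ and all rounds $s<t$ of the current block. For these rounds,

$$
\langle q_b,\hat g_s^u\rangle\le2\qquad\text{and}\qquad\langle q_b,\hat\ell_s^u\rangle\le2. \tag{8}
$$

So $H=H_t^{v,u}$ is nonnegative with $\langle q_b,H\rangle\le2D$, and

$$
x_{t,j}^{v,u}(i)=q_b(i)\Big(\mathbb I\{i\in A_{b,j}\}\tilde H(i)-\sum_{i'\in A_{b,j}}q_b(i')\tilde H(i')\Big)\ge-4D\,q_b(i). \tag{9}
$$

The entries of $x_{t,j}^{v,u}$ sum to zero. Thus $p_t^v$ is a distribution with $p_t^v\ge q_b/2$, and by induction this holds in every round.

For a sequence $Z=(Z_b)$ of random vectors, let

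$$
\|Z\|_j=\Big(\mathbb E\sum_b\operatorname{Var}_{b,j}(Z_b)\Big)^{1/2}.
$$

This is a seminorm, and $\Sigma_j=\|L\|_j^2$.

**Lemma 8.** *Let $W\subseteq U$ be nonempty. Let $z_t$ be the average over $u\in W$ of the vectors $\hat g_t^u$, or of the vectors $\hat\ell_t^u$. Put $\xi_t=z_t-\mathbb E_tz_t$ and $M_b=\sum_{t\in\mathcal T_b}\xi_t$. Then*

$$
\mathbb E_t\operatorname{Var}_{b,j}(\xi_t)\le\frac{6k_jw_{b,j}}{|W|}\quad(t\in\mathcal T_b),\qquad\|M\|_j^2\le\frac{6k_jT_j}{|W|}.
$$

**Proof.** The $i$-th coordinate of one agent's estimate has conditional second moment at most $1/p_t^u(i)\le2/q_b(i)$. By (8), the inner product of the estimate with $q_b$ lies in $[0,2]$, and its conditional mean is at most 1. The agents draw independently, so

$$
\mathbb E_t\xi_t(i)^2\le\frac2{|W|q_b(i)},\qquad\mathbb E_t\langle q_b,\xi_t\rangle^2\le\frac2{|W|}.
$$

Hence $\mathbb E_t\operatorname{Var}_{b,j}(\xi_t)\le4\big(|A_{b,j}|+q_b(A_{b,j})\big)/|W|$. The first claim follows from (4) and $k_j\ge2$. The second follows because the $\xi_t$ are martingale differences and the form $\operatorname{Cov}_{b,j}$ is fixed before the block starts. ∎

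**Proof of Lemma 2.** Let $\gamma=\theta/n$. The bias $\varepsilon_t=\ell_t-\mathbb E_t\hat\ell_t$ satisfies

$$
0\le\varepsilon_t(i)=\frac1n\sum_{u\in U}\frac{\gamma\,\ell_t(i)}{p_t^u(i)+\gamma}\le\min\Big\{1,\frac{2\theta}{n\,q_b(i)}\Big\}. \tag{10}
$$

Consequently $\mathbb E\sum_b\langle q_b,L_b-\hat L_b\rangle\le2\theta KT/n$.

Next, let $z=\gamma\,\ell_t(k)\,\mathbb I\{I_t(u)=k\}/p_t^u(k)$. Then $\gamma\hat\ell_t^u(k)\le z/(1+z)\le\ln(1+z)$. By independence across agents,

$$
\mathbb E_t\,e^{\theta\hat\ell_t(k)}\le(1+\gamma\ell_t(k))^n\le e^{\theta\ell_t(k)}.
$$

Thus $\mathbb E\exp\big(\theta\sum_t(\hat\ell_t(k)-\ell_t(k))\big)\le1$ for each $k$. Summing over $k$ and applying Jensen's inequality gives

$$
\mathbb E\max_k\sum_t\big(\hat\ell_t(k)-\ell_t(k)\big)\le\frac{\ln K}\theta .
$$

By (8), Lemma 1 applies to both copies of Scale-Hedge. To add the two bounds, we use a slightly sharper form of its last step. For one copy, let $Q_{j\to j'}$ be the part of $Q_j$ contributed by pairs $(b,i)$ with $j_b(i)=j'$. That proof shows $\Delta_{j'}^2\le\frac2\Lambda\sum_jQ_{j\to j'}$. The variance term in Lemma 1 may therefore be replaced by $2\sqrt{2\Lambda}\sum_{j,j'}\sqrt{Q_{j\to j'}}$.

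For each $j$, the two copies together contribute at most six such parts, and these sum to $\sum_b\operatorname{Var}_{b,j}(\hat L_b)$. Since $2\sqrt2\cdot\sqrt6\le9$, the Cauchy–Schwarz and Jensen inequalities yield

$$
R^{\rm base}\le2\Lambda(J+1)a_0+9\sqrt\Lambda\sum_j\|\hat L\|_j+\frac{\ln K}\theta+\frac{2\theta KT}n. \tag{11}
$$

Write $\hat L_b=L_b+M_b-E_b$, where $M_b$ is as in Lemma 8 with $W=U$, and $E_b=\sum_{t\in\mathcal T_b}\varepsilon_t$. Using $0\le E_b(i)\le D$ and (10),

$$
\operatorname{Var}_{b,j}(E_b)\le\sum_{i\in A_{b,j}}q_b(i)\big(E_b(i)^2+\langle q_b,E_b\rangle^2\big)\le\frac{2\theta D|\mathcal T_b|}n\big(|A_{b,j}|+Kw_{b,j}\big).
$$

We have $2\theta D\le2^{-J}$, and $K2^{-J}\le k_j$ for both admissible values of $J$. Hence $\|E\|_j^2\le2k_jT_j/n$. Together with Lemma 8, this gives

$$
\|\hat L\|_j\le\sqrt{\Sigma_j}+4\sqrt{k_jT_j/n}.
$$

By (4), $\sum_j\sqrt{k_jT_j}\le\sqrt{10KT}$. Substitute these bounds into (11), and use $\Lambda(J+1)=O(\ln K)$ and the value of $\theta$. ∎

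**Proof of Lemma 3.** Let $\hat g_t=\frac1{|W|}\sum_{u\in W}\hat g_t^u$, $\hat G_b=\sum_{t\in\mathcal T_b}\hat g_t$ and $G_b=\sum_{t\in\mathcal T_b}g_t$. For $t\in\mathcal T_b$, let $\hat G_{<t}$ be the sum of $\hat g_s$ over the earlier rounds of the block. Expanding the square and using $\mathbb E_t\hat g_t=g_t$,

$$
\|\hat G\|_j^2=\mathbb E\sum_b\sum_{t\in\mathcal T_b}\Big(\operatorname{Var}_{b,j}(\hat g_t)+2\operatorname{Cov}_{b,j}(\hat G_{<t},g_t)\Big). \tag{12}
$$

This identity allows $g_t$ to depend on the past in any way. Since $|\tilde g_t(i)|\le1$, Lemma 8 gives

$$
\mathbb E_t\operatorname{Var}_{b,j}(\hat g_t)\le w_{b,j}\Big(1+\frac{6k_j}{|W|}\Big).
$$

For the covariance term, write

$$
\hat G_{<t}=\frac1{|W|}\sum_{u\in W}H_t^{\phi(u),u}+Z_t,\qquad\text{where}\quad0\le Z_t\le\sum_{s\in\mathcal T_b:\ t-d\le s<t}\hat g_s .
$$

The first part contributes exactly $2\bar\Gamma$ to (12), where $\bar\Gamma=\frac1{|W|}\sum_{u\in W}\Gamma_j(\phi(u),u)$. For the second part,

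$$
\operatorname{Cov}_{b,j}(Z_t,g_t)\le\sum_{i\in A_{b,j}}q_b(i)\big(Z_t(i)+\langle q_b,Z_t\rangle\big).
$$

Given the history before block $b$, each coordinate of $Z_t$ has mean at most $d$. So the right side has conditional mean at most $2d\,w_{b,j}$. Altogether,

$$
\|\hat G\|_j^2\le2\bar\Gamma+\Big(1+4d+\frac{6k_j}{|W|}\Big)T_j .
$$

Finally, $L_b+G_b$ is a constant vector, so

$$
\Sigma_j=\|G\|_j^2\le2\|\hat G\|_j^2+2\|\hat G-G\|_j^2\le4\bar\Gamma+\Big(2+8d+\frac{24k_j}{|W|}\Big)T_j,
$$

where the last step uses Lemma 8 again. ∎

**Proof of Theorem 4.** Consider one team $U$ of size $n$, and let $\rho=1+K/n$. Apply Lemma 3 with $W=U$, $\phi$ the identity, and distance bound $0$. This gives

$$
\frac1n\sum_{v\in U}\Gamma_0(v,v)\ge\frac{\Sigma_0}4-6\rho T.
$$

By (3) and Lemma 2,

$$
R_T(U)\le9\sqrt{\Lambda\Sigma_0}-\frac\beta4\Sigma_0+6\beta\rho T+O\big(\sqrt{\rho T\ln K}+D\ln K\big).
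$$

The first two terms sum to at most $81\Lambda/\beta$. The choice of $\beta$ then gives $R_T(U)=O(\sqrt{\rho T\ln K}+D\ln K)$.

There are at most $\alpha(G_{\le d})$ teams. If their sizes are $n_1,n_2,\dots$, concavity gives

$$
\sum_c\frac{n_c}N\sqrt{1+\frac K{n_c}}\le\sqrt{1+\frac KN\,\alpha(G_{\le d})},
$$

which proves the first bound.

For the second, let $m=\min\{N,K\}$ and $d=2(m-1)$. The balls of radius $m-1$ around the members of an independent set of $G_{\le d}$ are disjoint. Since $G$ is connected, each has at least $m$ vertices. Hence $\frac KN\alpha(G_{\le d})\le K/m\le1+K/N$. ∎

## Appendix C. Proofs from Section 5

**Proof of Theorem 5.** Fix $v,u,j$ and drop them from the notation for $x$, $H$ and $\beta$. Let $\hat y_t=\langle x_t,\hat g_t^v\rangle$, so that $\mathbb E_t\hat y_t=\langle x_t,g_t\rangle$.

By (9), the vector $x_t/q_b$ is obtained from $H_t$ by centering, setting some coordinates to zero, and centering again. None of these operations increases the $L^2(q_b)$ norm. Therefore

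$$
\mathbb E_t\hat y_t^2\le\sum_i\frac{x_t(i)^2}{p_t^v(i)}\le2\langle q_b,H_t^2\rangle .
$$

For rounds $s<s'$ of block $b$ we have $\mathbb E\langle q_b,\hat g_s^u\hat g_{s'}^u\rangle\le1$ and $\mathbb E\langle q_b,(\hat g_s^u)^2\rangle\le2K$. Hence $\mathbb E\hat y_t^2\le2(D^2+2DK)\le\kappa^2$.

Let $\mu=\bar\beta/(\kappa\sqrt T)$, and fix $\beta^*\in[0,\bar\beta]$. Projection is nonexpansive, so

$$
(\beta_{t+1}-\beta^*)^2\le(\beta_t-\beta^*)^2+2\mu(\beta_t-\beta^*)\hat y_t+\mu^2\hat y_t^2 .
$$

Summing over $t$ and taking expectations,

$$
\mathbb E\sum_t\beta_t\langle x_t,g_t\rangle\ge\beta^*\,\Gamma_j(v,u)-\bar\beta\kappa\sqrt T .
$$

The number $\Gamma_j(v,u)$ is deterministic, so we may choose $\beta^*\in\{0,\bar\beta\}$ according to its sign. Sum over the $N(J+1)$ pairs $(u,j)$, use (3), and average over $v\in S$. This gives

$$
R_T(S)\le R^{\rm base}+\frac{\sqrt T}8-\bar\beta\sum_j\gamma_j,
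\qquad
\gamma_j:=\frac1{|S|}\sum_{v\in S}\sum_{u\in V}\max\{\Gamma_j(v,u),0\}. \tag{13}
$$

For each $j$, let $d$ attain the minimum in $\rho_{k_j}(S)$. Apply Lemma 3 with $W=N_{\le d}(S)$ and $\phi(u)$ a member of $S$ nearest to $u$. Since $|W|\ge|S|$,

$$
\Sigma_j\le4\gamma_j+24\,\rho_{k_j}(S)\,T_j .
$$

Insert this into Lemma 2, where now $\Lambda=1$ and $2^J\le2K$. By (13),

$$
R_T(S)\le\sum_j\big(18\sqrt{\gamma_j}-\bar\beta\gamma_j\big)+O\Big(\sum_j\sqrt{\rho_{k_j}(S)T_j}+\sqrt{\tfrac KNT\ln K}+\sqrt T+DK\ln K\Big).
$$

Each term of the first sum is at most $81/\bar\beta$, so this sum is $O(N(D+K)\ln^2K)$. Since $D\le N$, this bound also covers $DK\ln K$.

The function $k\mapsto\rho_k(S)$ is nondecreasing and satisfies $\rho_{2k}(S)\le2\rho_k(S)$. Hence $\sum_j\rho_{k_j}(S)\le5\Psi(S)$. By (4) and the Cauchy–Schwarz inequality,

$$
\sum_j\sqrt{\rho_{k_j}(S)T_j}\le\sqrt{10\,\Psi(S)T}.
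$$

The two remaining terms are each at most $\sqrt{\Psi(S)T}$. ∎

## Appendix D. Proofs from Section 6

Both adversaries below are built from the following *block of length $r$*, defined for a group $S$ and a set of *live* actions.

At the start of the block, each live action $i$ receives an independent uniform sign $\sigma(i)\in\{-1,1\}$ and is declared *fresh*. In round $s=1,\dots,r$ of the block, a fresh action has loss $(1-\sigma(i))/2$, and every other action has loss $1/2$. A fresh action is *exposed* in round $s$ if some agent in $W_s=N_{\le r-s}(S)$ plays it. It then stops being fresh from round $s+1$ on. At most $r|N_{\le r-1}(S)|$ actions are exposed in a block.

Let $\tau(i)$ be the number of rounds in which $i$ is fresh. Define the *score* of an action over a set of rounds as the sum of $1/2-\ell_t(i)$. A live action scores $\tau(i)\sigma(i)/2$ in the block.

**Lemma 9.** *Condition on all random bits of the agents and on everything preceding the block. Reveal the signs one at a time: each exposed sign in its round of exposure, and the others after the block, breaking ties by index.*

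1. *When $\sigma(i)$ is about to be revealed, it is conditionally uniform and $\tau(i)$ is already determined.*
2. *Every agent in $S$ has expected loss $1/2$ in every round of the block.*

**Proof.** We show by induction on $s$ that the signs exposed before round $s$ determine both the fresh set and the states of the agents in $W_s$ at the start of that round.

This is clear for $s=1$. If it holds for $s$, then these signs determine the actions of the agents in $W_s$, and hence the actions exposed in round $s$. Together with the newly exposed signs, they also determine the losses observed in $W_s$. Every agent of $W_{s+1}$ lies in $W_s$, and so do all its neighbors. So the statement holds for $s+1$.

The next sign to be revealed is therefore always selected using only signs already revealed. This proves the first claim. Since $S\subseteq W_s$, an agent in $S$ plays either an action of loss $1/2$ or an action whose sign is still conditionally uniform. This proves the second. ∎

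**Proof of Theorem 6.** In both constructions, leftover rounds have all losses equal to $1/2$. By Lemma 9, the regret of each $v\in S$ equals the expected maximum total score. Let $h=\lfloor\log_2K\rfloor$. We treat the two parts of $\Psi(S)$ separately, and the adversary uses the construction with the larger bound.

*Part 1: the sum $\sum_j\rho_{2^j}(S)$.* For $1\le j\le h$, let $r_j^*$ be the largest integer $r\ge1$ with $r|N_{\le r-1}(S)|\le2^j/4$, or $0$ if there is none. Put $r_j=\max\{r_j^*,1\}$. Then

$$
\rho_{2^j}(S)/10\le r_j\le\rho_{2^j}(S).
$$

For the left inequality, take $d=r_j^*$ in (2). By maximality this gives $\rho_{2^j}(S)\le5(r_j^*+1)$. For the right one, every $d$ satisfies either $d+1\ge r_j^*$ or $2^j/|N_{\le d}(S)|\ge4r_j^*$. In particular, $m=\lfloor T/\sum_jr_j\rfloor\ge1$.

The adversary runs phases $j=h,h-1,\dots,1$. Phase $j$ has $2^j$ live actions, arranged in pairs, and consists of $m$ blocks of length $r=r_j$. One action from each pair survives the phase.

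For a pair $(i,i')$, let $Z$ be the score of $i$ minus the score of $i'$ in this phase. By Lemma 9, $Z$ is a sum of $2m$ martingale increments. Each has a uniform sign and a predictable size of at most $r/2$. Expanding the fourth power one increment at a time gives

$$
\mathbb EZ^4\le3(2m)^2(r/2)^4=\tfrac34m^2r^4 .
$$

In every block, at least three quarters of the live actions have $\tau(i)=r$. This is trivial if $r=1$, and otherwise follows from the definition of $r_j^*$. For a uniformly chosen pair we thus have $\mathbb EZ^2\ge\frac38mr^2$. By Hölder's inequality,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{r\sqrt m}4 .
$$

Let $\mathcal H$ be the adversary's information at the start of the phase. For each pair, put

$$
\chi=\tfrac12\big(\operatorname{sgn}Z-\mathbb E[\operatorname{sgn}Z\mid\mathcal H]\big)\in[-1,1].
$$

The adversary can compute $\chi$ because it knows the algorithm. It keeps $i$ with probability $(1+\chi)/2$, and keeps $i'$ otherwise.

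Given $\mathcal H$, each action survives with probability exactly $1/2$. So the selection preserves, in expectation, the average score that the live actions earned in earlier phases. Scores in the current phase have mean zero given $\mathcal H$. The survivor's expected score in this phase is therefore $\frac12\mathbb E[\chi Z]=\frac14\mathbb E|Z|$.

Thus phase $j$ raises the expected average score of the live actions by at least $r_j\sqrt m/16$. The last survivor has expected score at least

$$
\frac{\sqrt m}{16}\sum_jr_j\ge\frac1{16}\sqrt{\frac T2\sum_jr_j}=\Omega\Bigg(\sqrt{T\sum_{j=1}^h\rho_{2^j}(S)}\Bigg).
$$

*Part 2: the term $\frac KN\ln K$.* Let $K_0$ be a sufficiently large universal constant. If $K<K_0$ or $N>K/4$, this term is $O(h)$. Part 1 then suffices, because every $\rho_{2^j}(S)\ge1$.

Otherwise, let $r=\lfloor K/(4N)\rfloor\ge K/(8N)$ and $m=\lfloor T/r\rfloor$. Since $T\ge\frac KN\ln K$, we have $m\ge\lfloor4\ln K\rfloor$, and so $\lceil m/2\rceil\ge h-1$. Run $m$ blocks of length $r$ with all actions live and with the group $V$ in place of $S$.

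Let $\mathcal V$ consist of the agents' random bits and all exposed signs. The agents never observe any other sign. Hence, given $\mathcal V$, the unexposed signs are independent and uniform.

At most $mK/4$ signs are exposed in total. So at least $K/2$ actions have $\lceil m/2\rceil$ or more unexposed signs; call these actions *good*. For a good action $i$, let $X_i$ be the sum of its first $\lceil m/2\rceil$ unexposed signs. Let $i^*$ maximize $X_i$, with ties broken uniformly. Given $\mathcal V$, the action $i^*$ is uniform over the good actions. Its score has three parts.

- *The first $\lceil m/2\rceil$ unexposed signs.* These contribute $\frac r2X_{i^*}$, and $\mathbb EX_{i^*}\ge c\sqrt{m\ln K}$ for a universal $c>0$. To verify this standard bound, cut these signs into $h-1$ segments, each of length at least $m/(4h)$. Hold a knockout tournament among $2^{h-1}$ good actions, deciding each stage on a new segment. Each stage adds $\Omega(\sqrt{m/h})$ to the expected sum of the eventual winner.

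- *The remaining unexposed signs.* These are independent of the choice of $i^*$, and contribute zero in expectation.

- *The exposed signs.* Let $Y_i$ be the score that action $i$ earns in the blocks where it is exposed. It is determined by $\mathcal V$, and Lemma 9 gives $\mathbb EY_i^2\le mr^2/4$. Hence
$$\mathbb EY_{i^*}\ge-\frac2K\sum_i\mathbb E|Y_i|\ge-r\sqrt m .$$

The expected score of $i^*$ is therefore at least $r\sqrt m\,\big(\frac c2\sqrt{\ln K}-1\big)$. For $K\ge K_0$ this is $\Omega(\sqrt{rT\ln K})=\Omega\big(\sqrt{\frac KNT\ln K}\big)$, as required. ∎
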